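# Depth Buys Samples: Kronecker Covariance Neural Networks on Mixtures of Independent Gaussian Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kronecker covariance neural networks (KVNNs) forecast $N$ time series from a window of length $T$ by filtering on estimated lagged covariances. Their stability bounds worsen with every layer. We show that depth can instead remove estimation noise. We study well-conditioned mixtures of $N$ independent stationary Gaussian sources whose spectra are bounded above and below. First, one fixed KVNN, with weights independent of $N$ and of the process, comes within any prescribed error of the optimal forecast after a single trajectory of $O(N+T)$ samples. It needs no gap between the sources. Second, we find the exchange rate between samples and hops, where hops are layers times filter order. For an explicit family with random spectra and a random rotation, as $N\to\infty$ with the network size and weight precision fixed, the trajectory length that is necessary and sufficient for an odd number $D$ of hops is

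$$
\Theta\Big(N\max\big\{1,\;T^{\frac{D+1}{2D}}/\sqrt D\big\}\Big).
$$

This equals $NT$ for one hop and $NT^{2/3}$ for three, and it reaches the information-theoretic order $N$ at $\Theta(T)$ hops. The lower bound allows arbitrary nonlinearities. The upper bounds construct wide networks and do not analyze training.

**Index terms.** Covariance neural networks, sample complexity, free probability.

## I. INTRODUCTION

A linear forecaster that uses $T$ lags of $N$ series has about $NT$ coefficients per output. Fitting them without further structure takes about $NT$ time samples, which is often more than is available. Covariance neural networks [2], [3] have few trainable weights, because they use the sample covariance as a graph shift. The KVNN of Cavallo, Georgoutsos and Isufi [1] extends this design by filtering each lagged covariance separately. Those covariances still contain about $N^2T$ estimated entries, so it is unclear whether the architecture saves any data.

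Stability theory does not settle this question. The theorem in [1] assumes more than $NT$ independent windows. It bounds the output error by the errors in the individual covariances, and its extension to networks grows with depth [3], [4]. Such bounds cannot detect a network that is more accurate than the estimates it receives.

We prove that such networks exist. We work in the model behind time-lagged component analysis [5], which [1] uses to interpret its filters. In this model the whitened lagged covariances commute, while their estimation errors do not. Successive layers multiply covariances at *different* lags. Averaging these products over suitable orderings preserves the signal and cancels the noise.

**Related works.** Second-order source separation recovers a mixing matrix by joint diagonalization [5]; see [6] for recent sample bounds in a multi-environment setting. Our target is the forecast, and our first theorem does not require the sources to be identifiable. For a single matrix, denoising by spectral functions and by polynomials is studied in [7], [8]. Our trade-off concerns noncommutative polynomials in many matrices. Its closest analogue is the trade-off between running time and signal strength in tensor PCA [11]. We know of no earlier matching bounds relating the depth of a covariance network to its sample size.

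The proofs borrow several ideas. The lower bound adapts the cumulant method of Schramm and Wein [9] to free cumulants, which enter low-degree analysis in a different form in [10]. It also uses a Krylov reduction of the kind in [13]. The matching upper bound averages over paths, as in group synchronization [12]. The limit model is a Fock space construction in the style of [16], [17]; limits of autocovariance polynomials are also studied in [18]. The fixed network uses the duality for optimal quantum measurements [14] and an $L^p$ argument for orthogonal polynomials from [15].

**Contributions.**

**(C1)** We construct a KVNN that forecasts every well-conditioned mixture of independent Gaussian sources, with spectra bounded above and below, to any fixed accuracy from $O(N+T)$ consecutive samples (Theorem 1).

**(C2)** For random spectra and a random rotation, in the limit $N\to\infty$, we prove a sample lower bound for every number of hops. It covers networks of any fixed size and precision, with any nonlinearity (Theorem 2(a)).

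**(C3)** In the same limit, on an explicit family, we match this bound with linear KVNNs, up to constants independent of $T$ and $D$ (Theorem 2(b) and Corollary 1).

## II. SPATIOTEMPORAL COVARIANCES

We write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$, and $\|\cdot\|$ for the Euclidean or spectral norm. For $N\times N$ matrices, $\operatorname{tr}=\frac1N\operatorname{Tr}$ and $\|\mathbf M\|_{\rm f}^2=\operatorname{tr}(\mathbf M^\top\mathbf M)$.

### A. INDEPENDENT SOURCES

Let $\mathbf x_t=\mathbf G\mathbf s_t\in\mathbb R^N$, where $\mathbf G$ is square. The entries of $\mathbf s_t$ are independent stationary Gaussian series with mean zero, variance one and spectral densities $f_1,\dots,f_N$. The lagged covariances are $\mathbf C_\tau=\mathbb E[\mathbf x_{t+\tau}\mathbf x_t^\top]$.

We train on one trajectory $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$. We test on a window $\mathbf z_1,\dots,\mathbf z_T$ from an independent copy of the same process, with $T\ge2$. The task is to forecast $\mathbf z_T$ from the earlier entries. If the process is known, the optimal forecast is $\mathbf z^\star=\mathbb E[\mathbf z_T\mid\mathbf z_1,\dots,\mathbf z_{T-1}]$. The excess risk of a forecast $\hat{\mathbf z}$ is $\frac1N\mathbb E\|\hat{\mathbf z}-\mathbf z^\star\|^2$.

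### B. SAMPLE ESTIMATES

Set $\mathbf x_t=\mathbf 0$ outside $1\le t\le n$, and let $\hat{\mathbf C}_\tau=\frac1n\sum_t\mathbf x_{t+\tau}\mathbf x_t^\top$. These are the blocks of the spatiotemporal covariance computed from zero-padded sliding windows. For a function $g$ with real Fourier coefficients $g_\tau$, define

$$
\hat{\mathbf C}(g)=\sum_\tau g_\tau\hat{\mathbf C}_\tau=\tfrac1n\mathbf X\,\mathsf T_n(g)\,\mathbf X^\top,\qquad [\mathsf T_n(g)]_{tt'}=g_{t-t'}.
$$

We write $\hat{\mathbf S}_\tau$ and $\hat{\mathbf S}(g)$ for the same statistics computed from the sources.

## III. KRONECKER COVARIANCE NEURAL NETWORKS

A KVNN [1] alternates pointwise activations with banks of filters

$$
\sum_r\sum_{k=0}^K h_{kr}\,\mathbf A_r^k\otimes\mathbf B_r^k .
$$

In its stationary version, KVNN-S, the pairs $(\mathbf A_r,\mathbf B_r)$ include $(\mathbf I,\hat{\mathbf C}_0)$ and $(\mathbf D_\tau+\mathbf D_\tau^\top,\hat{\mathbf C}_\tau^s)$. Here $\mathbf D_\tau$ shifts time by $\tau$, and $\hat{\mathbf C}_\tau^s$ is the symmetric part of $\hat{\mathbf C}_\tau$. A network with $L$ layers makes $KL$ *hops*.

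**Networks used in the upper bounds.** By a *linear KVNN with $D$ hops* we mean a forecast

$$
\hat{\mathbf z}=\sum_{\tau=1}^{T-1}p_\tau(\hat{\mathbf C}_0,\hat{\mathbf C}_1^s,\hat{\mathbf C}_2^s,\dots)\,\mathbf z_{T-\tau},\tag{1}
$$

where the $p_\tau$ are noncommutative polynomials of degree at most $D$.

A KVNN-S computes (1) with $D$ layers, $K=1$, identity activations and a linear readout over channels and time. To see this, pad the input with zeros to a length divisible by $2\tau$ for each lag in use. Then $\mathbf D_\tau+\mathbf D_\tau^\top$ is the adjacency matrix of disjoint paths with an even number of vertices, so it is invertible. Assign one channel to each product of Kronecker terms, and let the readout undo its temporal factor. Taking $\mathbf A_r=\mathbf I$ avoids the padding.

**Forecasters covered by the lower bound.** A *$D$-hop forecaster* has a budget $F$, which is arbitrary but independent of $N$. It receives:

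- the input window $\mathbf z_1,\dots,\mathbf z_{T-1}$;
- the Gram matrix $\mathbf X^\top\mathbf X$, and hence every rotation-invariant statistic of the training data;
- $F$ bits that depend arbitrarily on $\mathbf X$.

It then runs $D$ rounds. In each round it chooses $F$ vectors and obtains their products with every $\hat{\mathbf C}_\tau$, $|\tau|\le F$. Its choices and its output are arbitrary measurable functions of what it has seen.

This class contains all three architectures of [1] (KVNN-S, KVNN-LR and LVNN), built on the estimates above, whenever $KL\le D$ and their size is independent of $N$. The bits store trained weights at any fixed precision. The Gram matrix determines spectral normalizations and the temporal factors of KVNN-LR, whose spatial factors are linear combinations of the $\hat{\mathbf C}_\tau$.

## IV. THEORETICAL ANALYSIS

We first allow unrestricted depth and then quantify the value of each hop. Both theorems are proved in the Appendix.

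### A. FORECASTING FROM $O(N+T)$ SAMPLES

**Assumption 1.** For some $\kappa\ge1$, we have $\kappa^{-1}\le f_a\le\kappa$ for all $a$, and $\kappa^{-1}\mathbf I\preceq\mathbf G\mathbf G^\top\preceq\kappa\mathbf I$.

**Theorem 1.** *For every $\kappa\ge1$ and $\delta\in(0,1)$ there is a constant $C(\kappa,\delta)$ with the following property. For each $T$ there is a linear KVNN, using lags below $T$ and depending only on $(T,\kappa,\delta)$, such that for every $N$, every process satisfying Assumption 1, and every*

$$
n\ge C(\kappa,\delta)\,(N+T),
$$

*we have $\frac1N\mathbb E\big[\|\hat{\mathbf z}-\mathbf z^\star\|^2\mid\mathbf X\big]\le\delta$ with probability at least $1-\delta$.*

The result is non-asymptotic and uses a single dependent trajectory. The same weights serve every dimension and every process in the class, including processes whose sources have identical spectra. The network keeps a dictionary of scalar prediction filters and assigns directions of $\mathbb R^N$ to them softly. Finding the best assignment is a convex problem, which the layers solve.

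### B. THE TRADE-OFF BETWEEN HOPS AND SAMPLES

To measure how much depth is needed, we give each source its own random spectrum.

**Assumption 2.** The matrix $\mathbf G$ is Haar orthogonal, and

$$
f_a=1+\sum_{j=1}^J\xi_{aj}\chi_j,\qquad T/\kappa\le J\le T,
$$

where the $\xi_{aj}$ are i.i.d. uniform signs, independent of $\mathbf G$. The $\chi_j$ are fixed real, even, mean-zero trigonometric polynomials of degree at most $2T$. Their Gram matrix $[\int\chi_i\chi_j]$ has its spectrum in $[1/(\kappa T),\kappa/T]$. Every choice of signs gives $\kappa^{-1}\le f_a\le\kappa$.

Under this assumption the zero forecast has risk $1$. Define the ideal one-hop filter and the critical ratio by

$$
\mathbf z^{\rm id}=\sum_{\tau=1}^{T-1}\mathbf C_\tau\mathbf z_{T-\tau},\qquad
\alpha_D=\max\Big\{1,\frac{T^{(D+1)/(2D)}}{\sqrt D}\Big\}.
$$

**Theorem 2.** *Under Assumption 2, fix $T$ and an odd $D$, and let $N,n\to\infty$ with $n/N\to\alpha\in(0,\infty)$. There is a constant $C$, depending only on $\kappa$, such that the following hold.*

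*(a) Every forecaster with at most $D+1$ hops satisfies*

$$
\tfrac1N\|\mathbf z_T-\hat{\mathbf z}\|^2\ge1-C\,\alpha/\alpha_D-o_P(1).
$$

*(b) If $\alpha\ge C\alpha_D$, some linear KVNN with $D$ hops satisfies*

$$
\limsup\ \tfrac1N\mathbb E\|\hat{\mathbf z}-\mathbf z^{\rm id}\|^2\le C\,\alpha_D/\alpha .
$$

*It uses covariances at lags up to $4DT$, and its weights depend only on $T$, $D$, $\alpha$ and the $\chi_j$.*

*(c) Every measurable function $\hat{\mathbf z}$ of $\mathbf X,\mathbf z_1,\dots,\mathbf z_{T-1}$ satisfies $\frac1N\|\mathbf z_T-\hat{\mathbf z}\|^2\ge1-\kappa\alpha-o_P(1)$.*

Three hops already show the mechanism. Each matrix $\mathbf Z_j=\mathbf G\operatorname{diag}_a(\xi_{aj})\mathbf G^\top$ has a linear estimate $\mathbf Y_j$ with squared error of order $T/\alpha$. Since $\mathbf Z_j\mathbf Z_i\mathbf Z_j=\mathbf Z_i$, the average of $\mathbf Y_j\mathbf Y_i\mathbf Y_j$ over $j\ne i$ also estimates $\mathbf Z_i$, after a bias correction. Its dominant noise term has squared norm of order $(T/\alpha)^3/T$. This is small once $\alpha\gg T^{2/3}$.

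**An explicit family.** We now choose the $\chi_j$ so that $\mathbf z^{\rm id}$ is exactly optimal. Let $T=4J$, $\theta=1/10$ and $\omega_l=\pi(2l-1)/T$ for $l\le T/2$. Give $\chi_j$ the Fourier coefficients

$$
\chi_{j\tau}=\frac{2\theta}{T}\big(\cos\omega_{2j-1}\tau-\cos\omega_{2j}\tau\big)\,\min\{1,(2-|\tau|/T)_+\}.
$$

The last factor is the coefficient sequence of $2\mathrm{Fe}_{2T}-\mathrm{Fe}_T$, where $\mathrm{Fe}_T\ge0$ is the Fejér kernel. Averaged over the $T$ equally spaced shifts $\pm\omega_l$, the kernel $\mathrm{Fe}_T$ gives $1$ and $\mathrm{Fe}_{2T}$ gives at most $2$. Hence $|f_a-1|\le5\theta=1/2$. Orthogonality of the cosines over $T$ consecutive lags puts the Gram spectrum in $[4\theta^2/T,16\theta^2/T]$. Thus Assumption 2 holds with $\kappa=25$.

The $T\times T$ matrices $\boldsymbol\Pi_l=[\frac2T\cos\omega_l(t-t')]$ are mutually orthogonal projectors that sum to $\mathbf I$. Source $a$ has window covariance $\mathbf I+\theta\boldsymbol\Xi_a$, where $\boldsymbol\Xi_a=\sum_j\xi_{aj}(\boldsymbol\Pi_{2j-1}-\boldsymbol\Pi_{2j})$ squares to $\mathbf I$ and has zero diagonal. The inverse covariance is $(\mathbf I-\theta\boldsymbol\Xi_a)/(1-\theta^2)$. Its last row shows that $\mathbf z^\star=\mathbf z^{\rm id}$, with risk $1-\theta^2$. Theorem 2 now gives the following.

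**Corollary 1.** *On this family, in the limit of Theorem 2, consider attaining a fixed fraction in $(0,1)$ of the optimal risk reduction with an odd number $D$ of hops. A trajectory of length $\Theta(N\alpha_D)$ is necessary and sufficient, with constants depending only on the fraction.*

| Hops | 1 or 2 | 3 or 4 | 5 or 6 | $\log T\le D\le T$ | $D\ge T$ |
|---|---|---|---|---|---|
| Order of $n$ | $NT$ | $NT^{2/3}$ | $NT^{3/5}$ | $N\sqrt{T/D}$ | $N$ |

With exact covariances, one hop is already optimal on this family. The benefit of depth is therefore entirely statistical, and neither nonlinearities nor any width independent of $N$ can replace it. Part (a) also shows that networks as in Theorem 1 need $\Omega(T)$ hops when $\kappa\ge25$ and $\delta<\theta^2$. Part (c) shows that no method can then do with $o(N)$ samples.

## V. CONCLUSION

On well-conditioned mixtures of independent Gaussian series with spectra bounded above and below, products of lagged covariances let a KVNN forecast from $O(N+T)$ samples. For an explicit random family and $N\to\infty$, we determined up to constants the sample size that each number of hops requires.

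The constructions are large. The $D$-hop networks may have $T^{O(D)}$ channels, and Theorem 1 uses a dictionary of size exponential in $T$. We have not shown that training finds these weights, and we report no experiments.

## APPENDIX

We state four lemmas and then prove the theorems. Constants $c,C$ depend only on $\kappa$ unless stated otherwise.

For a spectral density $f$, let $\psi_f=1-\sum_{\tau=1}^{T-1}\varphi_\tau e^{i\tau\omega}$ minimize $\int|\psi|^2f$ among polynomials of this form. Its coefficients $\varphi_\tau$ are those of the optimal scalar forecast.

**Lemma 1** (cf. [15]). *If $\kappa^{-1}\le f\le\kappa$, then $\|\psi_f\|_{L^p}\le C$ for some $p=p(\kappa)>2$, uniformly in $T$.*

*Proof.* Let $\Pi$ project onto the frequencies $1,\dots,T-1$. Its norm is $1$ on $L^2$. By M. Riesz's theorem, its norm on $L^4$ is bounded uniformly in $T$. By interpolation, choose $p>2$ such that $(1-\kappa^{-2})\|\Pi\|_{p\to p}\le1-\kappa^{-2}/2$. The normal equations say that $\Pi(f\psi_f)=0$, so $\psi_f=1+\Pi[(1-f/\kappa)\psi_f]$. Taking norms gives $\|\psi_f\|_{L^p}\le2\kappa^2$. ∎

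An *assignment* is a family $\mathbf E_1,\dots,\mathbf E_Q\succeq0$ with sum $\mathbf I$, also known as a POVM. Its *cost* for matrices $\mathbf L_q$ is $\sum_q\operatorname{tr}(\mathbf E_q\mathbf L_q)$.

**Lemma 2.** *Given $Q$, $\Lambda$ and $\epsilon>0$, there are noncommutative polynomials $p_1,\dots,p_Q$ with the following property. For every $N$ and all $0\preceq\mathbf L_q\preceq\Lambda\mathbf I$, some assignment has cost within $\epsilon$ of the minimum and satisfies $\|p_q(\mathbf L_1,\dots,\mathbf L_Q)-\mathbf E_q\|_{\rm f}\le\epsilon$ for all $q$.*

*Proof.* For $\beta\ge1$ and $\mu>0$, maximize over symmetric $\mathbf Y$ the function

$$
\operatorname{tr}\mathbf Y-\frac\beta2\sum_q\|(\mathbf Y-\mathbf L_q)_+\|_{\rm f}^2-\frac\mu2\|\mathbf Y\|_{\rm f}^2 .
$$

Each middle term is a squared distance to a convex set. The function is therefore $\mu$-strongly concave, with $(\beta Q+\mu)$-Lipschitz gradient.

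Let $\mathbf Y$ be the maximizer, and put $\mathbf M_q=\beta(\mathbf Y-\mathbf L_q)_+$. Stationarity gives $\mathbf M:=\sum_q\mathbf M_q=\mathbf I-\mu\mathbf Y$. The maximum is at least the value $0$ at the origin, and $\operatorname{tr}\mathbf Y\le\Lambda+\|(\mathbf Y-\mathbf L_1)_+\|_{\rm f}$. Hence $\frac\mu2\|\mathbf Y\|_{\rm f}^2\le\Lambda+1$, and

$$
\|\mathbf M-\mathbf I\|_{\rm f}\le\zeta:=\sqrt{2\mu(\Lambda+1)}.
$$

For any assignment $\mathbf E^*$,

$$
\sum_q\operatorname{tr}(\mathbf M_q\mathbf L_q)\le\operatorname{tr}(\mathbf M\mathbf Y)\le\operatorname{tr}\mathbf Y
=\sum_q\operatorname{tr}(\mathbf E_q^*\mathbf Y)\le\sum_q\operatorname{tr}(\mathbf E_q^*\mathbf L_q)+\frac{1+\zeta}{\beta}.
$$

Set $\mathbf E_q=\mathbf M^{-1/2}\mathbf M_q\mathbf M^{-1/2}$ on the range of $\mathbf M$, and add the projector onto its kernel to $\mathbf E_1$. This is an assignment. With $\mathbf H=\mathbf M^{1/2}-\mathbf I$, we have

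$$
\mathbf M_q-\mathbf E_q=\mathbf H\mathbf E_q+\mathbf E_q\mathbf H+\mathbf H\mathbf E_q\mathbf H .
$$

Both $|\sqrt x-1|$ and $(\sqrt x-1)^2$ are at most $|x-1|$. Hölder's inequality therefore gives $\|\mathbf M_q-\mathbf E_q\|_{\rm f}\le3\zeta$. The cost of $\mathbf E$ exceeds the minimum by at most $(1+\zeta)/\beta+3Q\Lambda\zeta$. Choose $\beta$ large and $\mu$ small.

It remains to approximate $\mathbf M_q$. Gradient ascent from zero with step $1/(\beta Q+\mu)$ is a contraction in $\|\cdot\|_{\rm f}$. It reaches any given accuracy in a number of steps independent of $N$. Over these steps the iterates have spectral norm bounded independently of $N$, even if each step is perturbed by a matrix of norm at most one. Replace $x_+$ by a sufficiently accurate polynomial on the resulting bounded interval. The errors accumulate at most additively, and the approximation to $\mathbf M_q$ becomes a polynomial in the $\mathbf L_q$. ∎

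The next two lemmas use Assumption 2. Put $\eta=1/\alpha$, and write $f(\xi,\omega)$ for the spectrum with sign vector $\xi$. A *symbol* is a trigonometric polynomial with real coefficients.

Let $\mathcal H=\bigoplus_{r\ge0}\mathcal H_r$. The space $\mathcal H_r$ consists of functions $h(\xi^0,\omega_1,\xi^1,\dots,\omega_r,\xi^r)$, with

$$
\|h\|^2=\eta^r\,\mathbb E\int|h|^2\prod_{l=1}^rf(\xi^{l-1},\omega_l)f(\xi^l,\omega_l),\tag{2}
$$

where the $\xi^l$ are independent uniform sign vectors. A real function $b(\xi)$ is an element of $\mathcal H_0$. It also acts on $\mathcal H$ as multiplication by $b(\xi^0)$. For a symbol $g$, put $m_g(\xi)=\int g\,f(\xi,\cdot)$ and

$$
\begin{aligned}
(\ell_gh)(\xi^0,\omega_1,\xi^1,\dots)&=g(\omega_1)\,h(\xi^1,\dots),\\
(u_gh)(\xi^0,\omega_1,\xi^1,\dots)&=\eta\,g(\omega_1)\,\mathbb E_\xi[f(\xi,\omega_1)h(\xi,\omega_1,\xi^1,\dots)],\\
(d_gh)(\xi^1,\dots)&=\eta\int g(\omega)f(\xi^1,\omega)\,\mathbb E_\xi[f(\xi,\omega)h(\xi,\omega,\xi^1,\dots)].
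\end{aligned}
$$

The last two operators vanish on $\mathcal H_0$. Define

$$
V_g=m_g+\ell_g,\qquad R_g=u_g+d_g,\qquad W_g=V_g+R_g .
$$

By (2), $\ell_g^*=d_{\bar g}$ and $u_g^*=u_{\bar g}$. Thus $W_g^*=W_{\bar g}$, just as $\hat{\mathbf S}(g)^\top=\hat{\mathbf S}(\bar g)$.

**Lemma 3.** *For symbols $g_1,\dots,g_k$ and real $b$, in mean square,*

$$
\operatorname{tr}\big[\operatorname{diag}_a(b(\xi_a))\,\hat{\mathbf S}(g_1)\cdots\hat{\mathbf S}(g_k)\big]\to\langle b,W_{g_1}\cdots W_{g_k}1\rangle .
$$

*Proof.* Condition on the signs and apply Wick's formula to the $2k$ Gaussian factors. A pairing merges the source indices into $p$ classes and links the time indices into $q$ cycles. These classes and cycles are the vertices of a connected bipartite graph whose $k$ edges are the pairs.

Each time cycle sums to a trace of banded Toeplitz matrices, and

$$
\operatorname{Tr}\prod_i\mathsf T_n(h_i)=n\int\prod_ih_i+O(1).
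$$

The pairing thus contributes $O(N^{p+q-k-1})$, so only trees survive. Surviving pairings correspond to contour walks of plane trees rooted at a source vertex. The empirical law of the $\xi_a$ tends to the uniform law. The limiting weight of a tree therefore has the following factors:

- an average over $\xi$ at each source vertex, with a factor $b(\xi)$ at the root and $\eta$ at each other source vertex;
- a factor $f(\xi,\omega)$ on each edge;
- an integral over $\omega$ at each time vertex, with one factor $g_i(\omega)$ for each visit.

Each $\hat{\mathbf S}(g_i)$ accounts for two steps of the walk. These are down–up, down–down, up–down or up–up. The operators $m_{g_i},\ell_{g_i},u_{g_i},d_{g_i}$ perform these four moves, respectively, with exactly the stated factors. This proves convergence of the mean.

For the square of the trace, a pairing that joins the two copies gives a connected graph with $2k$ edges. It has at most $2k+1$ vertices and contributes $O(1/N)$. The other pairings give the square of the limit. ∎

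**Lemma 4.** *The vectors $W_{g_1}\cdots W_{g_k}1$ with $k\le D$ have the same real span $\mathcal V_D$ as the vectors $V_{g_1}\cdots V_{g_k}1$ with $k\le D$. Converting between the two preserves evenness of the symbols and does not increase $\sum_i(\deg g_i+2T)$.*

*Proof.* The definitions give $R_g\,b\,1=0$ and $R_g\,b\,\ell_{g'}=V_{g''}$, where $g''=\eta gg'\,\mathbb E_\xi[bf]$. Therefore

$$
R_gV_{g_1}\cdots V_{g_k}1=\sum_{i=1}^kV_{g_i''}V_{g_{i+1}}\cdots V_{g_k}1,\qquad
g_i''=\eta gg_i\,\mathbb E_\xi[m_{g_1}\cdots m_{g_{i-1}}f].
$$

Here $\deg g_i''\le\deg g+\deg g_i+2T$. So $W_g$ and $V_g$, applied to a product of $k$ operators $V$, differ by products of at most $k$ such operators. Induction on $k$ proves all the claims. ∎

We also record an expansion. Fix symbols $g_j$, and for a word $w=w_1\cdots w_k$ write $V_w=V_{g_{w_1}}\cdots V_{g_{w_k}}$ and $m_w=\prod_im_{g_{w_i}}$. The component of $P=\sum_wp_wV_w1$ in $\mathcal H_r$ is

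$$
\sum_{|v|=r}g_{v_1}(\omega_1)\cdots g_{v_r}(\omega_r)\,\partial_vp,\qquad
\partial_vp=\sum_wp_w\sum_{w=w^0v_1w^1\cdots v_rw^r}\ \prod_{l=0}^rm_{w^l}(\xi^l).\tag{3}
$$

The inner sum runs over the occurrences of $v$ as a subsequence of $w$.

### PROOF OF THEOREM 1

Fix $\epsilon\in(0,1/2)$.

**Step 1: a dictionary.** Consider the filters $\psi_f$ for all unit-variance spectra allowed by Assumption 1. They satisfy $\|\psi_f\|_{L^2}^2\le\kappa$. Choose among them an $\epsilon$-net $\psi^1=1,\psi^2,\dots,\psi^Q$ in $L^2$, with $Q\le(C/\epsilon)^T$. Put

$$
g_q=|\psi^q|^2,\qquad\boldsymbol\Delta_q=\operatorname{diag}_a\Big(\int g_qf_a\Big),\qquad
\lambda_a=\int|\psi_{f_a}|^2f_a,\qquad\bar\lambda=\frac1N\sum_a\lambda_a .
$$

Then $\int g_q\le\kappa$, $\|g_q\|_\infty\le\kappa T$ and $\|\boldsymbol\Delta_q\|\le\kappa^2$. By the normal equations,

$$
[\boldsymbol\Delta_q]_{aa}-\lambda_a=\int|\psi^q-\psi_{f_a}|^2f_a.\tag{4}
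$$

Let $q(a)$ index a net point nearest to $\psi_{f_a}$.

**Step 2: concentration.** We claim that if $n\ge C(\kappa,\epsilon,\delta)(N+T)$, then with probability at least $1-\delta$,

$$
\|\hat{\mathbf S}_0-\mathbf I\|\le\epsilon,\qquad
\hat{\mathbf S}(g_q)\succeq\boldsymbol\Delta_q-C\epsilon\mathbf I\ \text{ for all }q,\qquad
\frac1N\sum_a[\hat{\mathbf S}(g_{q(a)})]_{aa}\le\bar\lambda+C\epsilon.\tag{5}
$$

The matrix $\mathbb E\hat{\mathbf S}(g_q)$ is diagonal, and lag $\tau$ enters it with weight $1-|\tau|/n$. Since $\deg g_q<T$, its $a$-th entry differs from $[\boldsymbol\Delta_q]_{aa}$ by

$$
\frac Tn\Big|\int(g_q-\mathrm{Fe}_T*g_q)f_a\Big|\le\frac{\kappa^2T}{n}.
$$

Each diagonal entry of $\hat{\mathbf S}(g_q)$ has variance at most $2\kappa^2\|g_q\|_{L^2}^2/n\le2\kappa^4T/n$. Chebyshev's inequality and (4) give the third claim.

By Lemma 1, there is $\rho=\rho(\kappa,\epsilon)\ge1$ with $\int(g_q-\rho)_+\le\epsilon$ for all $q$. Put $\tilde g_q=\min(g_q,\rho)$. Nonnegative functions have positive semidefinite Toeplitz matrices, so

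$$
\hat{\mathbf S}(g_q)\succeq\hat{\mathbf S}(\tilde g_q),\qquad
\mathbb E\hat{\mathbf S}(\tilde g_q)\succeq\mathbb E\hat{\mathbf S}(g_q)-\kappa\epsilon\mathbf I .
$$

For a unit vector $\mathbf v$, the Gaussian vector $(\mathbf v^\top\mathbf s_t)_{t\le n}$ has covariance at most $\kappa\mathbf I$. Also $\|\mathsf T_n(\tilde g_q)\|\le\rho$. The Hanson–Wright inequality and a $1/4$-net of the sphere [19] give

$$
\mathbb P\big(\|\hat{\mathbf S}(\tilde g_q)-\mathbb E\hat{\mathbf S}(\tilde g_q)\|>\epsilon\big)\le2\cdot9^Ne^{-cn\epsilon^2/\rho^2}.
$$

A union bound over $q$ proves the second claim. It also proves the first, because $\tilde g_1=1$.

**Step 3: assignments of low cost forecast well.** Work on the event (5). Define

$$
\mathbf L_q=\hat{\mathbf C}_0^{-1/2}\hat{\mathbf C}(g_q)\hat{\mathbf C}_0^{-1/2},\qquad
\mathbf H=\hat{\mathbf S}_0^{-1/2},\qquad
\mathbf O=\hat{\mathbf C}_0^{-1/2}\mathbf G\mathbf H^{-1}.
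$$

The matrix $\mathbf O$ is orthogonal, $\mathbf L_1=\mathbf I$, and $0\preceq\mathbf L_q\preceq\kappa T\mathbf I$. Since $\|\mathbf H^{\pm1}-\mathbf I\|\le C\epsilon$,

$$
\mathbf O^\top\mathbf L_q\mathbf O=\mathbf H\hat{\mathbf S}(g_q)\mathbf H\succeq\boldsymbol\Delta_q-C\epsilon\mathbf I.\tag{6}
$$

Let $\mathbf J_q$ be the coordinate projector onto $\{a:q(a)=q\}$. The matrices $(1+\epsilon)^{-1}\mathbf O\mathbf H^{-1}\mathbf J_q\mathbf H^{-1}\mathbf O^\top$ sum to a matrix between $(1-2\epsilon)\mathbf I$ and $\mathbf I$. Adding the remainder to the first of them gives an assignment. By (5), its cost is at most $\bar\lambda+C\epsilon$.

Now let $\mathbf E$ be any assignment with cost within $\epsilon$ of the minimum, and put $\mathbf E_q'=\mathbf O^\top\mathbf E_q\mathbf O$. Equations (4) and (6) imply

$$
\frac1N\sum_{q,a}[\mathbf E_q']_{aa}\,\|\psi^q-\psi_{f_a}\|_{L^2}^2\le C\epsilon.\tag{7}
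$$

Let $\varphi_\tau^q$ and $\varphi_{a\tau}$ be the forecast coefficients of $\psi^q$ and $\psi_{f_a}$. Put $\mathbf P_\tau=\sum_q\varphi_\tau^q\mathbf E_q'$ and $\boldsymbol\Phi_\tau=\operatorname{diag}_a(\varphi_{a\tau})$. The block row $[(\mathbf E_1')^{1/2},\dots,(\mathbf E_Q')^{1/2}]$ has norm one. For each coordinate vector $\mathbf e_a$, it follows that

$$
\|(\mathbf P_\tau-\boldsymbol\Phi_\tau)\mathbf e_a\|^2\le\sum_q(\varphi_\tau^q-\varphi_{a\tau})^2[\mathbf E_q']_{aa}.
$$

Hence (7) gives $\sum_\tau\|\mathbf P_\tau-\boldsymbol\Phi_\tau\|_{\rm f}^2\le C\epsilon$.

Apply to $\mathbf z_{T-\tau}$ the matrix

$$
\hat{\mathbf C}_0^{1/2}\Big(\sum_q\varphi_\tau^q\mathbf E_q\Big)\hat{\mathbf C}_0^{-1/2}=\mathbf G\mathbf H^{-1}\mathbf P_\tau\mathbf H\mathbf G^{-1}.\tag{8}
$$

The optimal forecast uses $\mathbf G\boldsymbol\Phi_\tau\mathbf G^{-1}$. Since $\sum_\tau\|\boldsymbol\Phi_\tau\|_{\rm f}^2\le\kappa$, the squared $\|\cdot\|_{\rm f}$ distances between these matrices sum to at most $C\epsilon$. The covariance of the test window is at most $\kappa^2\mathbf I$, so the excess risk is at most $C\epsilon$.

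**Step 4: implementation.** Apply Lemma 2 with $\Lambda=\kappa T$ and accuracy $\epsilon/Q$, and replace $\mathbf E_q$ in (8) by $p_q(\mathbf L)$. This changes the root excess risk by at most $C\epsilon$.

On the event (5), the spectrum of $\hat{\mathbf C}_0$ lies in $[1/(2\kappa),2\kappa]$. Replace each occurrence of $\hat{\mathbf C}_0^{\pm1/2}$ by a polynomial approximation on this interval. Matrix polynomials are continuous on bounded sets uniformly in $N$, so this error can also be made at most $\epsilon$.

Each $g_q$ is even, so $\hat{\mathbf C}(g_q)$ is a linear combination of $\hat{\mathbf C}_0,\hat{\mathbf C}_1^s,\dots,\hat{\mathbf C}_{T-1}^s$. The forecast therefore has the form (1), with coefficients depending only on $(T,\kappa,\epsilon)$. Take $\epsilon=c\delta$. ∎

### PROOF OF THEOREM 2(a) AND (c)

Write $\mathbf y_t=\mathbf G^\top\mathbf z_t$, and let $c_\tau(\xi)=\int e^{i\tau\omega}f(\xi,\omega)$ be the source autocovariance. In this proof, words are sequences of lags, with symbols $g_\tau=e^{i\tau\omega}$. The $F$ bits take finitely many values, so by a union bound we may fix them.

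**Step 1: removing the nonlinearities.** We couple the forecaster with finitely many independent standard Gaussian vectors $\boldsymbol\gamma_i$, independent of the sources and signs, so that $\mathbf G^\top\hat{\mathbf z}\in\mathcal K_{D+1}$. Here

$$
\mathcal K_h=\operatorname{span}\{\hat{\mathbf S}_w\mathbf y_t,\ \hat{\mathbf S}_w\boldsymbol\gamma_i:\ t<T,\ |w|\le h\},
$$

and $\hat{\mathbf S}_w$ is a product of sample covariances with lags in $[-F,F]$.

Condition on the sources and signs, which fixes $\mathbf X^\top\mathbf X$. Reveal $\mathbf G$ on a growing subspace $\mathcal U$, starting with $\operatorname{span}(\mathbf y_1,\dots,\mathbf y_{T-1})$. Given what has been revealed, $\mathbf G$ is a uniform isometry from $\mathcal U^\perp$ to $(\mathbf G\mathcal U)^\perp$.

Suppose the forecaster chooses $\mathbf v\notin\mathbf G\mathcal U$. The preimage of its component orthogonal to $\mathbf G\mathcal U$ has a uniform direction in $\mathcal U^\perp$. Generate that direction by projecting a new $\boldsymbol\gamma_i$ onto $\mathcal U^\perp$, and add $\boldsymbol\gamma_i$ to $\mathcal U$.

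By induction, all vectors chosen in round $h$ then have preimages in $\mathcal K_{h-1}$. The answers $\mathbf G\hat{\mathbf S}_\tau\mathbf G^\top\mathbf v$ require revealing $\mathbf G$ only on vectors of $\mathcal K_h$. Treating the output as one more chosen vector completes the coupling.

**Step 2: passing to the limit.** Consider inner products, divided by $N$, among $\mathbf y_T$ and the generators of $\mathcal K_{D+1}$. Given the training sources and signs, these are Gaussian quadratic forms. By Lemma 3 their conditional variances are $O_P(1/N)$.

The joint covariance of the $\mathbf y_t$ and $\boldsymbol\gamma_i$ is at least $\kappa^{-1}\mathbf I$. The conditional mean of the Gram matrix of the generators is thus at least $\kappa^{-1}\mathbf I\otimes\boldsymbol\Gamma_N$, where $[\boldsymbol\Gamma_N]_{ww'}=\operatorname{tr}(\hat{\mathbf S}_w^\top\hat{\mathbf S}_{w'})$.

By Lemma 3, $\boldsymbol\Gamma_N$ converges to the Gram matrix of the vectors $W_w1$. This limit is nonsingular, because their top components $\prod_le^{iw_l\omega_l}$ are linearly independent. The normalized inner product of $\mathbf y_T$ with $\hat{\mathbf S}_w\mathbf y_t$ tends to $\langle c_{T-t},W_w1\rangle$, and the one with $\hat{\mathbf S}_w\boldsymbol\gamma_i$ tends to zero. Also $\|\mathbf y_T\|^2/N\to1$.

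Let $\Pi$ project onto the closure of $\mathcal V_{D+1}$. Bounding the projection of $\mathbf y_T$ onto $\mathcal K_{D+1}$ with these Gram matrices gives

$$
\tfrac1N\|\mathbf z_T-\hat{\mathbf z}\|^2\ge1-\kappa\sum_{\tau=1}^{T-1}\|\Pi c_\tau\|^2-o_P(1).\tag{9}
$$

**Step 3: free cumulants.** Free cumulants are the multilinear functionals defined by

$$
\mathbb E[b_0b_1\cdots b_k]=\sum_{r\ge0}\ \sum_{0=i_0<i_1<\dots<i_r\le k}\operatorname{cum}(b_{i_0},\dots,b_{i_r})\prod_{l=0}^r\mathbb E\prod_{i_l<i<i_{l+1}}b_i,\tag{10}
$$

with $i_{r+1}=k+1$. We use two facts from [16, Lectures 10, 11 and 13]. First, a cumulant with at least two arguments vanishes if one argument is constant. Second, a cumulant with $r+1$ arguments is a sum, over at most $4^r$ noncrossing partitions, of products of block moments with coefficients of absolute value at most $4^r$.

By Lemma 4, any $P\in\mathcal V_{D+1}$ equals $\sum_wp_wV_w1$ with $|w|\le D+1$. Comparing (3) with (10) gives

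$$
\langle c_\tau,P\rangle=\sum_{r=1}^{D+1}\sum_{|v|=r}\operatorname{cum}(c_\tau,c_{v_1},\dots,c_{v_r})\,\mathbb E\,\partial_vp .
$$

There is no term $r=0$, since $\mathbb Ec_\tau=0$ for $\tau\ne0$. By (2), (3), Parseval's identity and Jensen's inequality,

$$
\|P\|^2\ge\sum_r(\eta/\kappa^2)^r\sum_{|v|=r}(\mathbb E\,\partial_vp)^2 .
$$

The Cauchy–Schwarz inequality now yields

$$
\|\Pi c_\tau\|^2\le\sum_{r=1}^{D+1}(\kappa^2\alpha)^r\sum_{|v|=r}\operatorname{cum}(c_\tau,c_{v_1},\dots,c_{v_r})^2.\tag{11}
$$

**Step 4: counting.** Up to an additive constant, $c_\tau=\sum_j\chi_{j\tau}\xi_j$. The matrix $[\chi_{j\tau}]$ has squared spectral norm at most $\kappa/T$. By multilinearity,

$$
\sum_{\tau,\,|v|=r}\operatorname{cum}(c_\tau,c_{v_1},\dots,c_{v_r})^2\le(\kappa/T)^{r+1}\sum_{j_0,\dots,j_r}\operatorname{cum}(\xi_{j_0},\dots,\xi_{j_r})^2 .
$$

Each cumulant on the right has absolute value at most $16^r$. By sign symmetry, it vanishes unless every index occurs an even number of times. In that case $r$ is odd and the positions can be paired by equal indices. The number of such sequences is at most

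$$
\min\{T^{r+1},\ r!!\,T^{(r+1)/2}\}\le T^{r+1}\alpha_r^{-r},
$$

because $r!!\le r^{r/2}$. Since $\alpha_r$ is nonincreasing in $r$, equation (11) gives

$$
\sum_{\tau=1}^{T-1}\|\Pi c_\tau\|^2\le\kappa\sum_{r\le D,\ r\text{ odd}}\big(256\kappa^3\alpha/\alpha_D\big)^r .
$$

If $256\kappa^3\alpha/\alpha_D\le1/2$, this is at most $C\alpha/\alpha_D$, and (9) proves (a). Otherwise (a) holds trivially for large enough $C$.

**Step 5: unrestricted forecasters.** Assume $\kappa\alpha<1$. Reveal $\mathbf G$ on all the observed source vectors. As in Step 1,

$$
\mathbf G^\top\hat{\mathbf z}\in\operatorname{span}(\mathbf s_1,\dots,\mathbf s_n,\mathbf y_1,\dots,\mathbf y_{T-1},\boldsymbol\gamma).
$$

Let $\mathbf P$ project onto the span of the training sources. Let $\boldsymbol\Sigma_a\preceq\kappa\mathbf I$ be the covariance of the $a$-th entries of $(\mathbf y_1,\dots,\mathbf y_T,\boldsymbol\gamma)$, given the signs. The average of the $\boldsymbol\Sigma_a$ tends to $\mathbf I$. After applying $\mathbf I-\mathbf P$, the normalized Gram matrix of these vectors is

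$$
\frac1N\sum_a(1-[\mathbf P]_{aa})\boldsymbol\Sigma_a+o_P(1)\succeq(1-\kappa\alpha-o_P(1))\mathbf I .
$$

The vector $(\mathbf I-\mathbf P)(\mathbf y_T-\mathbf G^\top\hat{\mathbf z})$ is a combination of them with one coefficient equal to $1$. This proves (c). ∎

### PROOF OF THEOREM 2(b)

**Step 1: the estimator.** Let $\phi_1,\dots,\phi_J$ be the basis of $\operatorname{span}(\chi_j)$ dual to the $\chi_j$. These symbols are even, have degree at most $2T$, and satisfy $m_{\phi_j}=\xi_j$. Their Gram matrix is at most $\kappa T\mathbf I$. In this proof, words refer to these symbols. Put

$$
J'=J-1,\qquad m=\min\{(D-1)/2,\lfloor J'/120\rfloor\},\qquad\nu=\kappa^3T/\alpha .
$$

Fix $i\le J$. Draw a uniform set of $m$ letters other than $i$, and two independent uniform orderings $w^-,w^+$ of that set. Let $w=w^-\,i\,w^+$, and define $P_i=\mathbb E_w[V_w1]$.

Every letter other than $i$ occurs twice, so the $\mathcal H_0$ component of $P_i$ is $\xi_i$. By (2) and (3),

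$$
\|P_i-\xi_i\|^2\le\sum_{r\ge1}\nu^r\sum_{|v|=r}\mathbb E(\partial_vp)^2 .
$$

View $w$ as a walk on the subsets of $\{1,\dots,J\}$ that starts at $\varnothing$ and toggles one letter per step. Expand $(\partial_vp)^2$ using two independent words $w,w'$. Products of signs over different subsets are orthogonal. A term therefore has expectation one if the two occurrences of $v$ traverse the same directed edges, and zero otherwise. A directed edge determines its position in such a walk. Thus

$$
\|P_i-\xi_i\|^2\le\sum_{\varnothing\ne A\subseteq\{1,\dots,2m+1\}}\nu^{|A|}\,\pi(A),\tag{12}
$$

where $\pi(A)$ is the probability that $w$ and $w'$ share their edges at all positions in $A$.

If $m=0$, the right side is $\nu$. In this case $D=1$ or $T\le120\kappa$, so $\nu\le C\alpha_D/\alpha$. In Step 2 we assume $m\ge1$.

**Step 2: overlaps of two walks.** Put $\Lambda=\sqrt{J'm}/e$, so that $m/\Lambda\le1/4$. We use the bound $(x)_p\ge(x/e)^p$ on falling factorials.

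Suppose first that $A$ omits the middle position. Read each half of the word from its outer end. In the first half, let $A$ have $r$ positions, preceded by gaps of lengths $t_1,\dots,t_r$, and put $p=r+\sum_lt_l$. Define $r',t_l',p'$ in the same way for the second half.

Given $w$, the first halves agree on $A$ with probability $\prod_lt_l!/(J')_p$. Given also the first half of $w'$, the second halves agree with probability at most $\prod_lt_l'!/(m)_{p'}$. Exchanging the two halves gives a second bound. Their geometric mean yields

$$
\pi(A)\le\Lambda^{-p-p'}\prod_lt_l!\prod_lt_l'!\le\Lambda^{-r-r'}\,4^{-\sum_lt_l-\sum_lt_l'},
$$

where we used $t!\le m^t$. Summing over the gaps and over $r,r'$, these sets contribute to (12) at most

$$
\Big(1-\frac{4\nu}{3\Lambda}\Big)^{-2}-1\le\frac{5\nu}{\Lambda}\qquad\text{if }\nu/\Lambda\le1/4 .
$$

Now suppose that $A$ contains the middle position. Then the two sets of letters also agree. Each half has one more gap, and the same count applies with $p=p'=m$. It gives $\pi(A)\le m^{2m-r-r'}\Lambda^{-2m}$. These sets contribute at most

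$$
\nu\Big(\frac{\nu+m}{\Lambda}\Big)^{2m}\le\nu\Big(\frac{2\nu}{\Lambda}\Big)^{2m}+\frac\nu\Lambda\,2m\Big(\frac{2m}{\Lambda}\Big)^{2m-1}.
$$

Set $\epsilon=\nu\Lambda^{-2m/(2m+1)}$, so that $\nu/\Lambda\le\epsilon$. If $\epsilon\le1/4$, the last display is at most $\epsilon(2\epsilon)^{2m}+\epsilon\cdot2m\,2^{1-2m}\le2\epsilon$. Hence $\|P_i-\xi_i\|^2\le7\epsilon$.

Since $\Lambda\ge c\sqrt{T(2m+1)}$, we have $\epsilon\le C\alpha_{2m+1}/\alpha$. Either $2m+1=D$, or $m\ge cT$ and then $\alpha_{2m+1}\le C$. In both cases $\epsilon\le C\alpha_D/\alpha$. The hypothesis on $\alpha$ ensures $\epsilon\le1/4$. For every $m\ge0$, we conclude that

$$
\|P_i-\xi_i\|^2\le C\alpha_D/\alpha .
$$

**Step 3: the network.** By Lemma 4, $P_i$ equals a polynomial of degree at most $D$ in operators $W_g$, applied to $1$. The symbols $g$ are even and have degree at most $4DT$. Let $\hat{\mathbf Z}_i$ be the same polynomial in the matrices $\hat{\mathbf C}(g)$. Lemma 3 gives

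$$
\mathbb E\|\hat{\mathbf Z}_i-\mathbf Z_i\|_{\rm f}^2\to\|P_i-\xi_i\|^2 .
$$

For $\tau\ge1$ we have $\mathbf C_\tau=\sum_j\chi_{j\tau}\mathbf Z_j$. Define

$$
\hat{\mathbf z}=\sum_{\tau=1}^{T-1}\sum_j\chi_{j\tau}\hat{\mathbf Z}_j\mathbf z_{T-\tau},
$$

which has the form (1). The test window has covariance at most $\kappa\mathbf I$, and $[\chi_{j\tau}]$ has squared norm at most $\kappa/T$. Therefore

$$
\frac1N\mathbb E\|\hat{\mathbf z}-\mathbf z^{\rm id}\|^2\le\frac{\kappa^2}{T}\sum_{j=1}^J\mathbb E\|\hat{\mathbf Z}_j-\mathbf Z_j\|_{\rm f}^2\le C\,\frac{\alpha_D}{\alpha}+o(1).
$$

This proves (b). ∎
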